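\documentclass[reqno]{amsart}
\usepackage{amsfonts,amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\P}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\tmix}{t_{{\rm mix}}}
\newcommand{\tx}{t_{\times}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\capa}{cap}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title[The spectral gap from self-intersections]{Estimating the Spectral Gap of a Markov Chain\\ from the Self-Intersections of a Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How long must one watch an unknown Markov chain to learn its spectral gap $\gamma$? For reversible chains with least stationary probability $\pi_\star$, Levin and Peres \cite{LP} gave the bound $\tilde O\bigl(\frac{1}{\gamma\pi_\star}\bigr)$, which is long enough to visit every state. We show that the trajectory only needs to hit paths, rather than states. Let $\tx(b)$ be the time the chain takes to meet an independent run of duration $b$. For every reversible chain, $\tilde O\bigl(\tmix+\tx(c/\gamma)\bigr)$ steps suffice, with no knowledge of the state space or the stationary distribution, and no dependence on $\pi_\star$. A version of this holds for all non-reversible chains. Conversely, for \emph{every} lazy reversible chain, the function $\tx$ gives the number of steps needed to estimate the gaps of its small lifts, up to logarithmic factors in its argument and its value.
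\end{abstract}
\maketitle

\section{Introduction}

Let $P$ be the transition matrix of an irreducible Markov chain on a set $V$ of $n\ge2$ states, let $\pi$ be its stationary distribution, and put $\pi_\star=\min_x\pi(x)$. Unless we say otherwise, $P$ is reversible. Its \emph{spectral gap} $\gamma$ is the second smallest eigenvalue of $L=I-P$. Time parameters refer to the continuous-time chain, which makes a $P$-step at each ring of a rate-one Poisson clock. In particular, $\tmix$ is the time at which this chain is within $1/4$ of $\pi$ in total variation, from every start.

We are shown $t$ steps of the chain, from an arbitrary initial state, and wish to estimate $\gamma$ with small relative error. Hsu, Kontorovich, and Szepesv\'ari \cite{HKS} did so with $t=\tilde O\bigl(\frac1{\gamma^3\pi_\star}\bigr)$.\footnote{As usual, $\tilde O$ hides factors polynomial in the logarithms of the parameters. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.} Levin and Peres \cite{LP} reduced this to $\tilde O\bigl(\frac1{\gamma\pi_\star}\bigr)$; see also \cite{HKLPSW}, and \cite{WK} for non-reversible chains. These guarantees apply only once every state has been seen. This is unavoidable in the worst case, because a single sticky state can determine $\gamma$. For most chains of interest, however, one can afford to see only a tiny part of $V$.

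We show that what matters is how often the trajectory crosses itself. Write $X[0,b]$ for the set of states that $X$ visits by time $b$. For independent copies $X$ and $Z$ of the chain, started at $x$ and $y$, define
\[
\tx(b)=\min\Bigl\{T\ge0:\ \P_{x,y}\bigl(X[0,b]\cap Z[0,T]\neq\emptyset\bigr)\ge\tfrac12\ \text{ for all }x,y\Bigr\},
\]
and let $T(b)=\max\{1/\gamma,\ \tmix,\ \tx(b)\}$. Both functions are non-increasing.

\begin{thm}\label{thm:main}
Fix $\ep\in(0,\frac14]$ and $\delta\in(0,\frac12]$. There is a randomized estimator $\tilde\gamma$, which uses only $\ep$, $\delta$, and which of the observed states are equal, such that the following hold for every reversible chain and every initial state.
\begin{enumerate}[(i)]
\item If $t\ge C\tmix\log(1/\delta)$, then $\gamma\le\tilde\gamma$ with probability at least $1-\delta$.
\item If
\[
t\ge\frac{CT}{\ep^2}\log^8\Bigl(\frac{\gamma T}{\ep\delta}\Bigr),
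\qquad\text{where } T=T\Bigl(\frac{10^{-6}}{\gamma\log(1/\ep)}\Bigr),
\]
then $\gamma\le\tilde\gamma\le(1+\ep)\gamma$ with probability at least $1-\delta$.
\end{enumerate}
\end{thm}

Neither $n$ nor $\pi_\star$ appears, even in the logarithm. Standard bounds on the maximal expected hitting time $t_{\rm hit}$ (see \cite{LPW}) give
\begin{equation}\label{Eq:hit}
\tx(b)\le2t_{\rm hit}\le\frac4{\gamma\pi_\star},
\end{equation}
so Theorem~\ref{thm:main} contains the theorem of \cite{LP}, up to logarithms. It can improve on that theorem, and on any bound of order $t_{\rm hit}$, for two separate reasons.

First, paths are easier to hit than points. Fix $\ep$ and $\delta$. On the torus $\Z_h^3$ the estimator succeeds after $O(h^2)$ steps, a bounded number of relaxation times (Remark~\ref{Rmk:Q}). There $t_{\rm hit}\asymp h^3$ and $1/(\gamma\pi_\star)\asymp h^5$.

Second, rare states that are quickly left cost nothing. Suppose that from every start the chain reaches a set $O$ by time $b$ with probability at least $3/4$. (In a metastable system, $O$ consists of the bottoms of the deep wells.) Then $\tx(b)$ is at most four times the largest expected hitting time of a state of $O$, however small $\pi$ is elsewhere.

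Our second theorem shows that $\tx$ is the right quantity chain by chain. A lower bound needs a family of alternatives, and we use those obtained by adding a few bits to the state. A \emph{$k$-lift} of $P$ is a chain on $V\times\{1,\dots,k\}$ with transition probabilities $P(x,y)K_{xy}(i,j)$, where each $K_{xy}$ is doubly stochastic and $K_{yx}=K_{xy}^{\top}$. It is reversible, and its first coordinate is a $P$-chain. Let $N_k(g)$ be the least $t$ for which some estimator finds the gap to within $25\%$, with probability at least $2/3$, for all $k$-lifts with gap in $[g/2,2g]$, all namings of their states, and all initial states. This estimator may depend on $P$, $k$ and $g$.

\begin{thm}\label{thm:lower}
Let $P$ be any reversible chain with $P(x,x)\ge\frac12$ for all $x$, and let $\cL=C\log^{28}(2/\pi_\star)$. There is $k\le\cL$ such that, for all $0<g\le\gamma/\cL$,
\[
\frac1{\cL}\max\Bigl\{\frac1g,\ \tx\Bigl(\frac{\cL}{g}\Bigr)\Bigr\}
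\ \le\ N_k(g)\ \le\
\cL\max\Bigl\{\frac1g,\ \tx\Bigl(\frac cg\Bigr)\Bigr\}.
\]
\end{thm}

Finally, reversibility can be dropped. Following Chatterjee \cite{Ch}, define the gap $\gamma$ of a general chain as the second smallest singular value of $L$ on $L^2(\pi)$. This is the spectral gap when $P$ is reversible, and in general it governs the convergence of empirical averages.

\begin{thm}\label{thm:nonrev}
Fix $\ep\in(0,\frac14]$ and $t\ge3$, and let $\cL=(\ep^{-1}\log t)^C$. There is an estimator $\tilde\gamma$ such that, for every irreducible chain with $t\ge\cL\cdot T\bigl(1/(\gamma\cL)\bigr)$ and every initial state, $\gamma\le\tilde\gamma\le(1+\ep)\gamma$ with probability at least $9/10$.
\end{thm}

To prove the upper bounds, we cut an early part of the trajectory into pieces of duration $b$, and label each later piece by the first early piece that it meets. Slow eigenfunctions change little along a piece, so the labels predict their values. The labels thus form a small state space on which the slow modes survive. For the lower bound, we construct two lifts which can be told apart only by following a long cycle of intersecting pieces, and show that a short trajectory contains no such cycle.

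Several ingredients come from earlier work. Looking at lags of order $1/\gamma$, and searching for this scale, is the idea of \cite{LP}. Labelling a path by the sets that it hits is the basis of milestoning in molecular dynamics \cite{SNLSV}; our sets are pieces of the trajectory itself. Peres, Sauerwald, Sousi, and Stauffer \cite{PSSS} studied the time for two paths of equal duration to meet, and showed that it dominates $\tmix$ for lazy reversible chains. We borrow their use of Doob's inequality at an intersection point. Ben-Hamou, Oliveira, and Peres \cite{BOP} counted intersections of restarted walks on a graph, with degrees observed, to estimate its size and its $\ell^2$ mixing time in sublinear time. Their lower bounds also rest on the absence of cycles, in specially constructed graphs.

\section{Proof of Theorem \ref{thm:main}}\label{Sec:main}

Our concentration estimates all come from the following special case of the matrix Bernstein inequality of Neeman, Shi, and Ward.

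\begin{thm}[\cite{NSW}]\label{Thm:NSW}
Let $(Y_i)$ be a stationary Markov chain, on any state space, whose transition operator has norm at most $2/3$ on the mean-zero functions in $L^2$. Let $F$ take values in the symmetric $d\times d$ matrices, with $\|F\|\le v$ and $\|\E F(Y_1)^2\|\le v$. Then for $0<\eta\le1$,
\[
\P\Bigl(\Bigl\|\frac1N\sum_{i=1}^NF(Y_i)-\E F(Y_1)\Bigr\|>\eta\Bigr)\le2d^2e^{-cN\eta^2/v}.
\]
\end{thm}

We take for $Y_i$ equally spaced stretches of a stationary path, separated by gaps of length at least $a$. Conditioning on the end of one stretch and the start of the next shows that the operator norm is at most $e^{-a\gamma}$. The theorem therefore applies when $a\gamma\ge1/2$.

Write $P_s=e^{-sL}$. Norms and inner products of functions on $V$ are those of $L^2(\pi)$. Let $\mathcal S_\theta$ be the span of the eigenfunctions of $L$ with eigenvalue at most $\theta$.

Fix $b>0$ and an integer $m\ge1$. A \emph{reference path} is a stationary path $Z$ of duration $mb$. The \emph{label} $J$ of a path $X$ of duration $b$ is the least $j\in\{1,\dots,m\}$ such that $Z[(j-1)b,jb]$ meets $X[0,b]$. If there is none, $J=0$. For $\phi\in\R^m$ we set $\phi(0)=0$. With $X$ stationary and independent of $Z$, define
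\begin{gather*}
H\phi(x)=\E[\phi(J)\mid X_0=x,Z],\qquad \nu_j=\P(J=j\mid Z),\\
D=\diag(\nu_j+1/m)_{j=1}^m,\qquad W=HD^{-1}H^*.
\end{gather*}
By Jensen's inequality, $\|H\phi\|^2\le\phi^\top D\phi$. Hence $0\preceq W\preceq I$, and $W$ has rank at most $m$. The next proposition says that the labels retain a definite fraction of every slow function.

\begin{prop}\label{Prop:W}
If $mb\ge\tx(b)$ and $b\theta=200^{-2}$, then for all $f\in\mathcal S_\theta$,
\[
\E\langle f,Wf\rangle\ge\frac{\|f\|^2}{C\log(2m)}.
\]
\end{prop}

The main step does not need reversibility.

\begin{lem}\label{Lem:label}
Let $P$ be any irreducible chain and $0<\alpha\le1/10$. Suppose that $\|f\|=1$ and $\min\{\|Lf\|,\|L^*f\|\}\le\alpha^2/b$. There is $\phi\in\R^m$, depending on $Z$, with $\E\sum_j\phi(j)^2\le m$, such that $\Delta=|\phi(J)-f(X_0)|\one\{J\ne0\}$ satisfies
\[
\bigl\|\E[\Delta\mid X]\bigr\|_2\le41\alpha
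\qquad\text{and}\qquad
\E\Delta^2\le C\alpha^2\log(m/\alpha).
\]
\end{lem}

\begin{proof}
Extend $X$ to time $2b$, and let $\Omega=\sup_{s,s'\le2b}|f(X_s)-f(X_{s'})|$. Suppose that $\|Lf\|\le\alpha^2/b$. The martingale $f(X_s)-f(X_0)+\int_0^sLf(X_r)\,dr$ has second moment $4b\langle f,Lf\rangle\le4\alpha^2$ at time $2b$. Doob's inequality gives
\begin{equation}\label{Eq:osc}
\|\Omega\|_2\le8\alpha+2\alpha^2\le10\alpha.
\end{equation}
If instead $\|L^*f\|\le\alpha^2/b$, then \eqref{Eq:osc} follows by reversing time.

Let $\bar f$ be $f$ truncated to $[-M,M]$, where $M=\sqrt m/\alpha$, and set $\phi(j)=\bar f(Z_{jb})$. Then $\E\phi(j)^2\le1$, and $\Delta\le\Delta_1+\Delta_2$, where
\[
\Delta_1=|\phi(J)-\bar f(X_0)|\one\{J\ne0\},\qquad
\Delta_2=|f(X_0)|\one\{J\ne0,\ |f(X_0)|>M\}.
\]

For $p=1,2$, let $w_p(x,z)=\E_z\sup_{r\le b}|\bar f(X_r)-\bar f(x)|^p$. Given $X$, the first time $\tau$ at which $Z$ hits $X[0,b]$ is a stopping time, and $0\le Jb-\tau\le b$ when $J\ne0$. Apply the strong Markov property of $Z$ at $\tau$, and then the Markov property of $X$:
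\[
\E[\Delta_1^p\mid X]\le\sup_{s\le b}w_p(X_0,X_s)
\le\sup_{s\le b}\E\bigl[\min\{\Omega,2M\}^p\bigm|(X_r)_{r\le s}\bigr]=:S_p.
\]
By Doob's inequalities, $\|S_1\|_2\le20\alpha$ and $\P(S_2>v)\le100\alpha^2/v$. Since $S_2\le4M^2$,
\[
\E\Delta_1^2\le\alpha^2+100\alpha^2\log(4M^2/\alpha^2)\le C\alpha^2\log(m/\alpha).
\]

If $\Delta_2\ne0$, then either $|f(X_0)|\le2\Omega$, or $\sup_{r\le mb}|f(Z_r)|>M/2$. The second event is independent of $X$. Applying \eqref{Eq:osc} to each of the $m$ pieces gives $\E\sup_{r\le mb}f(Z_r)^2\le4m$. Thus
\[
\E\Delta_2^2\le400\alpha^2+16m/M^2\le(21\alpha)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:W}]
Let $\|f\|=1$, so that $\|Lf\|\le\theta$, and take $\phi$ from Lemma~\ref{Lem:label} with $\alpha=1/200$. Since $\P(J\ne0\mid X_0)\ge1/2$,
\[
\E\langle f,H\phi\rangle\ge\E\bigl[f(X_0)^2\one\{J\ne0\}\bigr]-\E\bigl[|f(X_0)|\Delta\bigr]\ge\frac12-\frac{41}{200}\ge\frac14.
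\]
Also $\E\,\phi^\top D\phi\le\E\phi(J)^2+1\le3+2\E\Delta^2\le C\log(2m)$. By Cauchy--Schwarz,
\[
\bigl(\E\langle f,H\phi\rangle\bigr)^2\le\E\langle f,Wf\rangle\cdot\E\,\phi^\top D\phi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The estimator.} Attach independent exponential holding times to the observed steps, and let $u=t/8$. In both parts of the theorem $t\ge C\tmix\log(1/\delta)$, and always $\tmix\ge\log(4/3)$. So, outside an event of probability $\delta/2$, the path is observed up to time $4u$, and its restrictions to $[u,2u]$ and $[3u,4u]$ agree under a coupling with two independent stationary paths $Z$ and $X$ of duration $u$. We work with these paths.

For each $g$ in the grid
\[
\mathcal G=\{(1+\ep/4)^j/u:\ j=0,1,\dots\}\cap(0,4]
\]
we test the hypothesis $\gamma\ge g$. We let $\tilde\gamma$ be the least rejected $g$, or $2$ if none is rejected. With $A$ a large absolute constant, the test at $g$ uses
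\begin{gather*}
\ell=A\log\frac{gu}{\ep\delta},\qquad a=\frac{\log\ell}{4g},\qquad \rho=e^{-ag}=\ell^{-1/4},\qquad \eta=\frac{\ep}{50\ell^{3/2}},\\
\theta=12g\log\frac1\ep,\quad b=\frac1{200^2\theta},\quad k=\lceil A\ell^2\rceil,\quad N=\Bigl\lfloor\frac u{5a}\Bigr\rfloor,\quad m=\Bigl\lfloor\frac{N\eta^2}{Ak\ell}\Bigr\rfloor.
\end{gather*}
If $m=0$, we do not reject. Otherwise let $d=km$. Note that $b\le1/g\le a$ and $d\le N\le gu$, so $\log(2d)\le\ell/A$.

Cut from $Z$ a sequence of $k$ reference paths, separated by gaps of length $a$. They fit, since $k(mb+a)\le2Na\le u$. A path of duration $b$ now has $k$ labels $J_1,\dots,J_k$. Its \emph{label vector} $\xi\in\R^{d}$ has entry $1/k$ at each position $(i,J_i)$ with $J_i\ne0$, and zeros elsewhere.

For each of the $N$ times $s=b+5aj$, $0\le j<N$, let $\xi_0,\xi_1,\xi_2$ be the label vectors of $X$ on
\[
[s-b,s],\qquad[s+a,s+a+b],\qquad[s+2a,s+2a+b].
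\]
Let $\widehat B$ be the average over $s$ of the symmetric part of $\xi_0(\xi_2-\rho\xi_1)^\top$, and let $\widehat D$ be the average of $\diag(\xi_0)+I/d$. \emph{We reject $g$ if $\widehat B-2\eta\widehat D$ has at least two positive eigenvalues.}

\smallskip
\emph{Concentration.} Let $H_i,D_i,W_i$ be the operators of the $i$-th reference path. From now on, for $\phi=(\phi_1,\dots,\phi_k)\in\R^d$, write
\[
H\phi=\frac1k\sum_iH_i\phi_i,\qquad D=\frac1k\bigoplus_iD_i,\qquad W=HD^{-1}H^*=\frac1k\sum_iW_i.
\]
Condition on $Z$. Then $\widehat D$ has mean $D$. Labels depend only on the set of visited states, so by reversibility and the Markov property, $\widehat B$ has mean
\[
B=H^*(P_{2a}-\rho P_a)H.
\]

Each $\xi_i$ is a sub-probability vector, so $\xi_i\xi_i^\top\preceq\diag(\xi_i)$. Hence $y=D^{-1/2}\xi_0$ and $z=D^{-1/2}(\xi_2-\rho\xi_1)$ satisfy
\[
|y|^2\le d,\qquad|z|^2\le4d,\qquad\E yy^\top\preceq I,\qquad\E zz^\top\preceq4I.
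\]
For $F=(yz^\top+zy^\top)/2$ we get $\|F\|\le2d$ and
\[
\E F^2\preceq\tfrac12\E\bigl(|z|^2yy^\top+|y|^2zz^\top\bigr)\preceq4dI.
\]
The same two bounds hold for $F=D^{-1}\diag(\xi_0)$. If $g\le2\gamma$, then Theorem~\ref{Thm:NSW} gives
\begin{equation}\label{Eq:conc}
-\eta D\preceq\widehat B-B\preceq\eta D,\qquad\tfrac12D\preceq\widehat D\preceq\tfrac32D,
\end{equation}
except with probability $4d^2e^{-cA\ell}\le e^{-\ell}=(\ep\delta/(gu))^A$. Since $\sum_{g\in\mathcal G}1/(gu)\le5/\ep$, these probabilities sum to at most $\delta/4$. Assume that \eqref{Eq:conc} holds for all $g\le2\gamma$ with $m\ge1$. Then
\begin{equation}\label{Eq:sand}
B-4\eta D\preceq\widehat B-2\eta\widehat D\preceq B.
\end{equation}

\smallskip
\emph{Proof of (i).} If $g\le\gamma$, then $P_{2a}-\rho P_a\preceq0$ on mean-zero functions. So $B$ has at most one positive eigenvalue, and by \eqref{Eq:sand}, $g$ is not rejected.

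\smallskip
\emph{Proof of (ii).} Since $\gamma u\ge1$, there is $g\in\mathcal G$ with $(1+\ep/4)\gamma\le g\le(1+\ep)\gamma$. We show that it is rejected. We have $b\ge10^{-6}/(\gamma\log(1/\ep))$, so $\tx(b)\le T$.

Write $t=\beta\ep^{-2}T\Lambda^8$, where $\Lambda=\log(\gamma T/(\ep\delta))$. Then $\ell\le C\Lambda\log\beta$. Without the integer parts in $N$ and $m$, we would have
\[
mb\ge\frac{cu\ep^2}{\ell^6\log\ell\,\log(1/\ep)}\ge\frac{cu\ep^2}{\ell^8}\ge\frac{c\beta}{\log^8\beta}\,T.
\]
This exceeds $8T\ge8b$ when $\beta$ is larger than an absolute constant. The integer parts then cost at most a factor $4$, so $mb\ge\tx(b)$.

Let $\Pi$ be the orthogonal projection onto $\mathcal S_\theta$, and let $\Sigma=\E\,\Pi W_1\Pi$, viewed as an operator on $\mathcal S_\theta$. For large $A$, Proposition~\ref{Prop:W} gives $\Sigma\succeq(2/\ell)I$. Taking traces, $\dim\mathcal S_\theta\le m\ell/2\le d$. The matrices $\Sigma^{-1/2}\Pi W_i\Pi\Sigma^{-1/2}$ have mean $I$ and lie between $0$ and $(\ell/2)I$. By Theorem~\ref{Thm:NSW} with $v=\ell/2$, except with probability $2d^2e^{-ck/\ell}\le\delta/4$,
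\[
\Pi W\Pi\succeq\tfrac12\Sigma\succeq\ell^{-1}I\quad\text{on }\mathcal S_\theta.
\]

Let $f$ lie in the plane spanned by the constants and an eigenfunction with eigenvalue $\gamma$. Put $\psi=(\Pi W\Pi)^{-1}f\in\mathcal S_\theta$ and $\phi=D^{-1}H^*\psi$. Then $H\phi=W\psi$, so
\[
\Pi H\phi=f,\qquad\|H\phi\|^2\le\phi^\top D\phi=\langle\psi,f\rangle\le\ell\|f\|^2.
\]
Since $a(g-\gamma)\ge\ep/5$, the operator $P_{2a}-\rho P_a$ is at least $\rho^2\ep/5$ on this plane. On $\mathcal S_\theta^\perp$ it is at least $-\rho e^{-a\theta}\ge-\rho\ep\ell^{-2}$. Therefore
\[
\phi^\top B\phi\ge\Bigl(\frac{\ep}{5\ell^{1/2}}-\frac{\ep}{\ell^{5/4}}\Bigr)\|f\|^2
\ge\frac{\ep}{10\ell^{1/2}}\|f\|^2\ge5\eta\,\phi^\top D\phi.
\]
The map $f\mapsto\phi$ is linear and injective. By \eqref{Eq:sand}, $\widehat B-2\eta\widehat D$ is positive definite on a plane, and $g$ is rejected.
\end{proof}

\begin{rmk}\label{Rmk:Q}
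On homogeneous examples, $\tx$ can be bounded by a second moment, as in \cite{PSSS}. Let $f_j$ be orthonormal eigenfunctions for the positive eigenvalues $\gamma_j$ of $L$, and put $Q=\max_x\sum_jf_j(x)^2/\gamma_j^2$. For stationary $Z$, let $Y=\int_0^b\!\int_0^T\one\{X_s=Z_r\}/\pi(X_s)\,dr\,ds$. Then $\E[Y\mid X]=bT$, and
\[
\operatorname{Var}Y\le2T\sum_j\frac1{\gamma_j}\E\Bigl(\int_0^bf_j(X_s)\,ds\Bigr)^2\le4bTQ.
\]
Chebyshev's inequality gives $\tx(b)\le\tmix+16Q/b$. On $\Z_h^3$ we have $Q\asymp h^4$, which yields the example in the introduction. In general this bound is far from sharp, since $Q\ge1/(8\pi_\star)$.
\end{rmk}

\section{Proof of Theorem \ref{thm:lower}}

We begin by constructing the two lifts. With $A$ a large absolute constant, put
\[
\ell=\lceil A\log(2/\pi_\star)\rceil,\qquad h=20\ell^4,\qquad M=\ell h^2,\qquad k=4(4h+1),
\]
and choose the constant in $\cL$ so that $\cL\ge10^7M^3\ell$. Let $\mu(j)=2q(1-\cos(\pi/j))$ (here $\pi=3.14\ldots$), where $q$ is determined by $\mu(4h+1)=2g$. Then $3gh^2\le q\le4gh^2$. Set $w=1/q$ and $b=Mw$. Since $g\le\gamma/\cL$,
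\[
q\le\frac14,\qquad w\ge\max\Bigl\{\frac\ell\gamma,\frac{100}{g\cL}\Bigr\},\qquad\frac{10}g\le b\le\frac{\cL}{96g}.
\]
In particular,
\begin{equation}\label{Eq:mix}
\Bigl|\frac{P_s(x,y)}{\pi(y)}-1\Bigr|\le\frac{e^{-\gamma s}}{\pi_\star}\le e^{-\ell/2}\qquad\text{for }s\ge w.
\end{equation}

In this section, $T=\tx(\cL/g)$ and $\kappa=\min\{1,7b/T\}$. For $S\subseteq V$, let $\capa(S)$ be the probability that a stationary path of duration $b$ hits $S$. This set function is monotone and subadditive. The states whose paths are too easily hit form the set
\[
U=\bigl\{x:\ \P_x\bigl(\capa(X[0,b])>\kappa\bigr)>\tfrac12\bigr\}.
\]

Define a \emph{base chain} on pairs $z=(x,r)\in V\times\{-h,\dots,3h\}$. With probability $1/2$, the coordinate $x$ moves according to $2P-I$. Otherwise, $r$ moves to each of its neighbors with probability $2q$. In continuous time the coordinates $X$ and $R$ are independent, $X$ is the $P$-chain, and $R$ crosses each edge at rate $q$.

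Let $e_1,e_2$ be the standard basis of $\Z_2^2$. For $i=1,2$, define the subgroups
\[
G_i(x,r)=\begin{cases}
\Z_2^2&\text{if }x\in U\text{ or }r\le0,\\
\{0,e_1\}&\text{if }x\notin U\text{ and }r=2h,\\
\{0,e_i\}&\text{if }x\notin U\text{ and }r=3h,\\
\{0\}&\text{otherwise.}
\end{cases}
\]
The chain $P^{(i)}$ has states $(z,\sigma)$ with $\sigma\in\Z_2^2$. When the base chain steps from $z$ to $z'$, a uniform element of $G_i(z)+G_i(z')$ is added to $\sigma$. Both chains are $k$-lifts of $P$. The \emph{pattern} of a trajectory is the set of pairs of steps at which it occupies the same state.

\begin{prop}\label{Prop:lifts}
The gap of $P^{(1)}$ lies in $[g/2,g]$, and the gap of $P^{(2)}$ is $2g$. If $t\le\max\{1/g,T\}/\cL$, then the laws of the patterns of $t$ stationary steps of the two chains are within $1/10$ in total variation.
\end{prop}

Call the time intervals $[jw,(j+1)w)$ \emph{cells}.

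\begin{lem}\label{Lem:U}
A stationary path $X$ of duration $b$ hits $U$ with probability at most $1/4$. Except with probability $e^{-c\ell}$, it visits $U$ in at most $\ell$ cells, and $\capa(X[0,b]\setminus U)\le\ell\kappa$.
\end{lem}

\begin{proof}
If $\kappa=1$, then $U$ is empty and there is nothing to prove. Let $\kappa<1$. We claim that
\begin{equation}\label{Eq:cap}
\P_\pi\bigl(\capa(X[0,2b])>\kappa\bigr)\le1/8.
\end{equation}
Suppose not, and split time into periods of length $3b$. By \eqref{Eq:mix}, from any start, $\capa(X[0,96b])>\kappa$ with probability at least $1-(15/16)^{32}\ge1-e^{-2}$. An independent chain hits such a set in each period of length $2b$ with conditional probability at least $\kappa/2$. Since $(1-e^{-2})(1-e^{-1})>1/2$, we get
\[
T\le\tx(96b)\le2b\lceil2/\kappa\rceil\le6b/\kappa<T,
\]
a contradiction.

The first assertion follows from \eqref{Eq:cap} and the strong Markov property at the hitting time of $U$. If we wait for time $w$ after a visit to $U$, then by \eqref{Eq:mix} the chance of another visit within time $b$ is at most $1/2$. This bounds the number of cells.

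Finally, let $\tau_1$ be the first time outside $U$, and let $\tau_{j+1}$ be the first $s\ge\tau_j$ with $\capa(X[\tau_j,s]\setminus U)>\kappa$. Each $X_{\tau_j}$ lies outside $U$, so $\tau_{j+1}\le\tau_j+b$ with conditional probability at most $1/2$. Hence $\tau_{\ell+1}>b$ except with probability $2^{-\ell}$. In that case $X[0,b]\setminus U$ is covered by the $\ell$ sets $X[\tau_j,\tau_{j+1})\setminus U$, each of capacity at most $\kappa$.
\end{proof}

Run the stationary base chain for $m$ cells. Let $z_j=(x_j,r_j)$ be its state after the $j$-th ring, and assign step $j$ to the cell containing that ring (step $0$ to the first cell). A cell is \emph{blank} if $R\le0$ throughout it, and a \emph{strand} is a maximal run of non-blank cells. Step $j$ is \emph{free} if $x_j\in U$ or $r_j\le0$. A \emph{contact} is a pair of non-free steps $j\ne j'$ with $z_j=z_{j'}$.

Let $\Gamma$ be the multigraph whose vertices are the strands and whose edges are the contacts. Loops and pairs of parallel edges count as cycles.

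\begin{lem}\label{Lem:good}
If $m\le4/\pi_\star$ and $M^2m\ell\kappa\le10^{-3}$, then with probability at least $0.95$:
\begin{enumerate}[(a)]
\item $R$ jumps at most $\ell$ times in each cell, and $X$ visits $U$ in at most $\ell$ cells of each strand;
\item each component of $\Gamma$ has at most $\ell$ strands;
\item for each cycle of $\Gamma$ and each strand on it, the two steps at which the cycle enters and leaves the strand lie in equal or adjacent cells.
\end{enumerate}
\end{lem}

\begin{proof}
The number of jumps of $R$ in a cell is dominated by a Poisson variable of mean $2$. From any start, $R$ reaches $\{r\le0\}$ in expected time at most $Ch^2w$, and then stays put for time $2w$ with probability at least $e^{-4}$. So, except with probability $me^{-c\ell}$, the first part of (a) holds and every strand has at most $M$ cells. Condition on such an $R$.

Strands are separated by at least one cell. By \eqref{Eq:mix}, the joint law of the paths of $X$ on the strands has density at most $2$ with respect to independent stationary paths. We bound the remaining probabilities for independent paths, and double them.

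By Lemma~\ref{Lem:U}, except with probability $me^{-c\ell}$, the second part of (a) holds, and the states outside $U$ visited in each strand have capacity at most $\ell\kappa$. We intersect the events below with this one.

Fix a tree on $\ell$ strands. Integrating out one leaf at a time shows that it is contained in $\Gamma$ with probability at most $(\ell\kappa)^{\ell-1}$. There are at most $\binom m\ell\ell^{\ell-2}\le(em)^\ell$ such trees. So (b) fails with probability at most $em(em\ell\kappa)^{\ell-1}\le me^{-c\ell}$.

If (c) fails, then there are distinct strands $S_1,\dots,S_j$, with $j\ge1$, and two distinct non-adjacent cells $I,I'$ of $S_1$, such that the paths of $X$ on consecutive members of
\[
I,\ S_2,\ \dots,\ S_j,\ I'
\]
meet outside $U$. By \eqref{Eq:mix}, the paths on $I$ and $I'$ may be taken independent at the cost of a factor $2$. Integrating from the end of the list, each of the $j$ meetings contributes a factor $\ell\kappa$. So (c) fails with probability at most
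\[
2M^2\sum_{j\ge1}(m\ell\kappa)^j\le0.004.
\]
For large $A$, the terms $me^{-c\ell}$ are negligible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:lifts}]
\emph{The gaps.} For each character $\chi$ of $\Z_2^2$, the functions $f(z)\chi(\sigma)$ form an invariant subspace. The trivial character gives the base chain, whose gap is $\min\{\gamma,\mu(4h+1)\}=2g$. Any other character gives the base chain killed at those $z$ for which $\chi$ is not constant on $G_i(z)$.

If the killing set includes the level $r=2h$ or the level $r=3h$, then the least Dirichlet eigenvalue is at least $\mu(3h)\ge2g$. The only remaining case is $i=1$ and $\chi(\sigma)=(-1)^{\sigma\cdot e_2}$. There the least eigenvalue is $\lambda+\mu(6h+1)$, where $\lambda$ is the least Dirichlet eigenvalue of $L$ on $V\setminus U$. By Lemma~\ref{Lem:U}, $e^{-\lambda b}\ge3/4$, so $\lambda\le1/b\le g/10$. Also $\mu(6h+1)/\mu(4h+1)\to4/9$ as $h\to\infty$, so $g/2\le\mu(6h+1)\le0.9g$. This proves the first assertion.

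\smallskip
\emph{The patterns.} With probability at least $0.99$, the first $t$ steps occur by time $100t$. If $100t\le w$, then $R$ visits $3h$ by this time with probability at most $1/h$, and otherwise the two chains can be coupled to agree. So assume that $100t>w$, which forces $t\le T/\cL$. Then $m=\lceil100t/w\rceil\le200T/(\cL w)$. By \eqref{Eq:hit} and the choice of $\cL$, Lemma~\ref{Lem:good} applies. Fix a base path satisfying (a)--(c). It suffices to show that the pattern has the same conditional law for $i=1$ and $i=2$.

The values $\sigma_j$ at free steps are uniform, and independent of each other and of the remaining values. So we need only consider the indicators $\one\{\sigma_j=\sigma_{j'}\}$ for contacts $\{j,j'\}$. In each strand, from its first non-free step to its last, $\sigma$ is a uniform \emph{offset} plus the partial sums of increments $\zeta_j$, where $\zeta_j$ is uniform in $G_i(z_{j-1})+G_i(z_j)$. A free step separates any two strands, so all offsets and increments are independent. We may therefore treat one component of $\Gamma$ at a time.

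By (a) and (b), the component has at most $\ell^2$ cells in which $X$ visits $U$. In each of them $R$ ranges over an interval of at most $\ell+1$ values. Since $h=20\ell^4$, some band $[r_*-5\ell^2,r_*+5\ell^2]\subset(2h,3h)$ avoids all these intervals. Hence
\begin{equation}\label{Eq:quiet}
\zeta_j=0\quad\text{whenever }|r_j-r_*|\le4\ell^2.
\end{equation}
Let $\vartheta$ be the automorphism of $\Z_2^2$ that exchanges $e_1$ and $e_2$. Given increments $\zeta$ for $i=1$, put $\zeta'_j=\vartheta\zeta_j$ if $r_j>r_*$, and $\zeta'_j=\zeta_j$ otherwise. Then $\zeta'$ has the law of the increments for $i=2$. We show that, after averaging over the offsets, $\zeta$ and $\zeta'$ give the indicators the same law.

Split the edges of the component into \emph{blocks}: loops, bridges, and maximal $2$-connected pieces. Any two edges of a block lie on a common cycle. So by (c), the contact steps of a block on a given strand lie in two adjacent cells. Call the increments between the first and last of these steps \emph{local} to the block.

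By (a)--(c), the values $r_j$ at the contacts of a block differ by at most $2\ell^2$, and those at its local increments by at most $2\ell^2+4\ell\le4\ell^2$. If the latter fall on both sides of $r_*$, then all local increments vanish, by \eqref{Eq:quiet}. Thus in each block, either $\zeta'_j=\zeta_j$ for all local increments, or $\zeta'_j=\vartheta\zeta_j$ for all of them.

For each block, record the value of $\sigma$ at its first contact step on each of its strands, modulo a common shift. The incidence graph of strands and blocks is a tree, and the offsets are independent and uniform. Hence, given the increments, these records are uniform and independent across blocks. The indicators in a block are determined by its record and its local increments, and are unchanged if $\vartheta$ is applied to both. Since $\vartheta$ preserves the uniform law of the record, the two laws agree.
\end{proof}

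\begin{proof}[Proof of Theorem \ref{thm:lower}]
If the states are named uniformly at random, then the law of a trajectory is determined by the law of its pattern. An estimate within $25\%$ is at most $1.25g$ for $P^{(1)}$, and at least $1.5g$ for $P^{(2)}$. By Proposition~\ref{Prop:lifts}, no estimator achieves both with probability $2/3$ when $t\le\max\{1/g,T\}/\cL$. This is the lower bound.

For the upper bound, note that for any chain, any $s>0$ and any integer $j\ge1$, the Markov property gives
\begin{equation}\label{Eq:amp}
\P_{x,y}\bigl(X[0,js]\cap Z[0,j\tx(s)]=\emptyset\bigr)\le2^{-j}.
\end{equation}
Take $j=3$. With probability at least $3/4$, the set $X[0,3s]$ is one which a stationary path of duration $3\tx(s)$ hits with probability at least $1/2$.

Now consider a $k$-lift with gap in $[g/2,2g]$. Given the projection of a stationary lifted path, its second coordinate is uniform at each time. So a lift of such a path $X$ is hit with probability at least $1/(2k)$. After time $s_0=(2/g)\log(2k/\pi_\star)$, the lift has density between $1/2$ and $3/2$ with respect to stationarity, from any start. Its mixing time is thus at most $s_0$. Making $8k$ attempts shows that its function $\tx$, evaluated at $3s$, is at most $8k(s_0+3\tx(s))$.

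Apply Theorem~\ref{thm:main} to the lift, with $\ep=1/4$, $\delta=1/3$ and $s=c/g$. By \eqref{Eq:hit}, the logarithm in that theorem is at most $C\ell$. Hence $N_k(g)\le C\ell^{13}\max\{1/g,\tx(c/g)\}$.
\end{proof}

\section{Proof of Theorem \ref{thm:nonrev}}

Obtain $u$, the independent stationary paths $Z$ and $X$, and the grid $\mathcal G$ as in Section~\ref{Sec:main}, at a cost of $0.01$ in probability. Again $\tilde\gamma$ is the least rejected $g\in\mathcal G$. With $A$ a large absolute constant, the test at $g$ now uses
\[
\eta=\frac{\ep^2}A,\quad a=\frac{100}{\ep g},\quad b=\frac{\eta^3}{g\log t},\quad N=\Bigl\lfloor\frac u{8a}\Bigr\rfloor,\quad m=\Bigl\lfloor\frac{N\eta^3}{A\log t}\Bigr\rfloor,
\]
and the single reference path $Z[0,mb]$. If $m<2$, we do not reject.

Take $2N$ successive stretches of $X$ of duration $b$, separated by independent exponential gaps of mean $a$. They fit in $[0,u]$ except with probability $e^{-cN}$. Group them into $N$ consecutive pairs. For $1\le j,j'\le m$, let $\widehat B_{jj'}$ be the fraction of pairs with labels $(j,j')$, and let $\hat\nu_j$ be the fraction with first label $j$. Put $\widehat D=\diag(\hat\nu_j+\eta/m)$. We reject $g$ if the second largest singular value $\hat s$ of $\widehat D^{-1/2}\widehat B\widehat D^{-1/2}$ exceeds $(ag-1)^{-1}+\eta$.

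Let $g\le2\gamma$. The transition operator across a gap is $G=(I+aL)^{-1}$, whose norm on mean-zero functions is at most $(a\gamma-1)^{-1}\le2/3$. Put $H_-\phi(x)=\E[\phi(J)\mid X_b=x,Z]$. Given $Z$, the means of $\widehat B$ and $\widehat D$ are $B=H_-^*GH$ and $D=\diag(\nu_j+\eta/m)$. Let $s$ be the second largest singular value of $D^{-1/2}BD^{-1/2}$.

Apply Theorem~\ref{Thm:NSW}, with $v=m/\eta$ and accuracy $\eta/4$, to the averages $D^{-1}\widehat D$ and $\bigl(\begin{smallmatrix}0&K\\K^\top&0\end{smallmatrix}\bigr)$, where $K=D^{-1/2}\widehat BD^{-1/2}$. It shows that $|\hat s-s|\le\eta$, except with probability $t^{-3}$. As $|\mathcal G|\le t$, we may assume this for all $g\le2\gamma$. The operators $HD^{-1/2}$ and $H_-D^{-1/2}$ are contractions, so $s\le(a\gamma-1)^{-1}$. Thus no $g\le\gamma$ is rejected.

Now take $g\in\mathcal G$ with $(1+\ep/4)\gamma\le g\le(1+\ep)\gamma$. Let $f,f'$ be mean-zero unit vectors with $Lf=\gamma f'$ and $L^*f'=\gamma f$. Since $f=Gf+a\gamma Gf'$,
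\begin{equation}\label{Eq:sep}
\langle f,Gf'\rangle\ge\frac1{a\gamma}\Bigl(1-\frac1{a\gamma-1}\Bigr)\ge\frac1{ag-1}+\frac{\ep^2}{1000}.
\end{equation}
Let $j=\lceil2\log_2(1/\eta)\rceil$. If the exponent in $\cL$ is large enough, then $m\ge2$ and $mb\ge j\tx(b/j)$. By \eqref{Eq:amp}, $\P(J=0\mid X_0)\le\eta^2$.

Apply Lemma~\ref{Lem:label}, with $\alpha^2=\eta^3/\log t$, to each $\psi\in\{1,f,f'\}$. As $m\le t$, we have $\alpha^2\log(m/\alpha)\le C\eta^2$. By Markov's inequality, with probability at least $0.95$ the three resulting vectors $\phi_\psi$ satisfy
\[
\E\bigl[(\phi_\psi(J)-\psi(X_0))^2\bigm|Z\bigr]\le C\eta^2,\qquad|\phi_\psi|^2\le Cm,
\]
where $C$ does not depend on $A$. By \eqref{Eq:osc}, the first bound also holds with $X_b$ in place of $X_0$. So $H\phi_\psi$ and $H_-\phi_\psi$ are within $C\eta$ of $\psi$.

It follows that the pairs $(\phi_1,\phi_f)$ and $(\phi_1,\phi_{f'})$ have Gram matrices within $C\eta$ of the identity, in the inner product given by $D$. Moreover, the matrix of $B$ between these pairs is within $C\eta$ of $\diag(1,\langle f,Gf'\rangle)$. Hence $s\ge\langle f,Gf'\rangle-C\eta$. For large $A$, \eqref{Eq:sep} shows that $g$ is rejected. \qed

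\begin{rmk}
Theorem~\ref{thm:main}(i) makes $\tilde\gamma$ an upper confidence bound for $\gamma$ after a few mixing times, and part (ii) says when this bound becomes sharp. The theorem does not tell the observer that this time has come, since an unvisited state could always be a trap. We have not tried to optimize the powers of the logarithms, or the power of $\ep$ in Theorem~\ref{thm:nonrev}.
\end{rmk}

\end{document}
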